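# Wolfe Duality of Nonlinear Semidefinite Programming without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi [15] showed that a strong second-order sufficient condition for the Wolfe dual of a nonlinear semidefinite program (NSDP) carries information about the primal problem. We ask what follows from dual optimality itself, for continuously differentiable data and without convexity. If a KKT triple is a strict local maximizer of the Wolfe dual, then the nearby points that improve the Lagrangian can be deformed into the feasible points that improve the objective. In particular, a local minimizer of the NSDP is then an unconstrained local minimizer of the Lagrangian. For $C^2$ data with a nonsingular Hessian and a unique multiplier, this deformation property characterizes strict local dual optimality. Globally, if a penalty function has bounded level sets and there is exactly one optimal multiplier, then weak duality for the Wolfe dual forces strong duality for the Lagrangian dual. When uniqueness is replaced by exactness of an augmented Lagrangian, we prove a quantitative version with the best constant.

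**Key words:** Nonlinear semidefinite programming, Wolfe dual, local duality, saddle point, duality gap.

**AMS subject classification:** 90C46, 90C26, 90C22

## 1 Introduction

Two kinds of results are available for the Wolfe dual of a nonconvex program. The first concerns conditions for weak duality. Wolfe [17] assumed convexity, Hanson [10] relaxed it to invexity, and Martin [12] found a necessary and sufficient condition of the same type.

The second kind is local and of second order. Fujiwara, Han and Mangasarian [7] studied nonlinear programming (NLP) at a KKT point where the Hessian of the Lagrangian is nonsingular. They showed that the primal and dual second-order conditions together essentially say that this Hessian is positive definite. Qi [15] introduced the dual strong second-order sufficient condition (dual SSOSC) for NSDP and derived several primal consequences. His condition also requires a nonsingular Hessian.

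This leaves a more basic question. *What does it say about the primal problem that a KKT triple solves the Wolfe dual?* To make it precise, consider

$$
(NSDP)\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\in\mathcal S^n_+, \tag{1}
$$

where $\mathcal X$ is a Euclidean space and $f:\mathcal X\to\mathbb R$, $h:\mathcal X\to\mathbb R^m$, $g:\mathcal X\to\mathcal S^n$. Unless stated otherwise, these functions are only assumed to be $C^1$. Put

$$
G:=(h,g),\qquad K:=\{0\}\times\mathcal S^n_+,\qquad \Lambda:=\mathbb R^m\times\mathcal S^n_+,\qquad \Omega:=G^{-1}(K).
$$

We write $\lambda=(y,S)$ and $L(x,\lambda):=f(x)-\langle\lambda,G(x)\rangle$. The Wolfe dual is

$$
(NSDD)\qquad \max\ L(x,\lambda)\quad\text{s.t.}\quad (x,\lambda)\in\mathcal W:=\{(x,\lambda)\in\mathcal X\times\Lambda \mid \nabla_xL(x,\lambda)=0\}. \tag{2}
$$

Let $(\bar x,\bar\lambda)$ be a KKT triple with a unique multiplier, and compare the sets

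$$
P:=\{x\in\Omega\mid f(x)<f(\bar x)\}\ \subset\ R:=\{x\in\mathcal X\mid L(x,\bar\lambda)<f(\bar x)\}.
$$

Our local answer (Thm. 3.1) is that

$$
(\bar x,\bar\lambda)\text{ is a strict local maximizer of (2)}\ \Longrightarrow\ R\text{ deforms into }P\text{ near }\bar x. \tag{3}
$$

Thus moving the constraints into the objective does not change the topological type of the stationary point. In particular, a constrained minimizer remains a minimizer (Cor. 3.2). The theorem also covers nonstrict dual maximizers and bounded multiplier sets, provided no other nearby stationary point has the same value. The converse of (3) holds for $C^2$ data with a nonsingular Hessian (Thm. 3.3). It can fail when the Hessian has a one-dimensional kernel.

For the global answer, denote the primal, Lagrangian dual and Wolfe dual values by

$$
p:=\inf_\Omega f,\qquad d:=\sup_{\lambda\in\Lambda}\inf_xL(x,\lambda),\qquad w:=\sup_{\mathcal W}L .
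$$

Suppose $\Omega\neq\emptyset$ and $f+\rho\operatorname{dist}(G,K)$ has bounded level sets for some $\rho$. Then $d\le p\le w$. If there is exactly one optimal multiplier, we prove (Thm. 3.6) that

$$
w=p\ \Longrightarrow\ d=p. \tag{4}
$$

Under these assumptions, no generalization of convexity can extend Wolfe's weak duality beyond the problems whose Lagrangian has a global saddle point. This also limits methods that rest on that weak duality, such as the bilevel reformulation in [11]. If, instead of uniqueness, the augmented Lagrangian with multiplier $\bar\lambda$ and parameter $c$ is exact, and $w<\infty$, then

$$
L(x,\bar\lambda)\ \ge\ p-\sqrt{2c\,(w-p)}\;\|G(x)\|\qquad\forall\,x\in\mathcal X. \tag{5}
$$

The constant in (5) cannot be reduced.

The closest earlier results are [7], [15] and the conjugate cone theorem of Han and Mangasarian [9]. Other dualities have been studied from related viewpoints. Gao and Wu [8] compare local extrema of a problem and its canonical dual under nonsingularity assumptions. Zhang [18] shows that Toland duality for differences of convex functions preserves homotopy types of sublevel sets. Chandrasekaran, Duff, Rodriguez and Shu [3] derive hidden convexity from continuous families of optimizers of the Lagrangian. In our setting there is no convex structure, and $\mathcal W$ need not be a graph over the multipliers. To our knowledge, (3)–(5) are new for NLP as well. Their proofs use only that $K$ is a closed convex cone with dual cone $\Lambda$.

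Section 2 collects the tools. Section 3 treats the local and global cases in turn, with examples showing the role of the hypotheses. Section 4 returns to the second-order theory, and Section 5 concludes.

## 2 Multipliers, Penalty Functions and Local Deformations

### 2.1 Multipliers

The supremum of $L(x,\cdot)$ over $\Lambda$ is $f(x)$ if $x\in\Omega$ and $+\infty$ otherwise. For $x\in\Omega$, let

$$
\mathcal M(x):=\{\lambda\in\Lambda\mid\nabla_xL(x,\lambda)=0,\ \langle\lambda,G(x)\rangle=0\}.
$$

We call $x$ *stationary* if this closed convex set is nonempty. We use Robinson's constraint qualification (RCQ) at $\bar x\in\Omega$ in its dual form [1]:

$$
\mu\in\Lambda,\quad\nabla G(\bar x)\mu=0,\quad\langle\mu,G(\bar x)\rangle\le0\quad\Longrightarrow\quad\mu=0. \tag{6}
$$

Here $\nabla G$ is the adjoint of the Jacobian. At a stationary point, the vectors $\mu$ on the left form the recession cone of $\mathcal M(\bar x)$. So RCQ means there that $\mathcal M(\bar x)$ is bounded.

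**Definition 2.1** *Weak duality holds near a stationary point $\bar x$ if $L(x,\lambda)\le f(\bar x)$ for all $(x,\lambda)\in\mathcal W$ with $x$ in some neighborhood of $\bar x$.*

**Lemma 2.2** *Let $\bar x$ be stationary.*

*(i) Suppose RCQ holds at $\bar x$. If $(x_k,\lambda_k)\in\mathcal W$, $x_k\to\bar x$ and $L(x_k,\lambda_k)\ge f(\bar x)$, then $\{\lambda_k\}$ is bounded and its cluster points lie in $\mathcal M(\bar x)$. Hence weak duality holds near $\bar x$ if and only if $(\bar x,\lambda)$ is a local maximizer of (2) for every $\lambda\in\mathcal M(\bar x)$.*

*(ii) Suppose the KKT triple $(\bar x,\bar\lambda)$ is a strict local maximizer of (2). Then $\mathcal M(\bar x)=\{\bar\lambda\}$, weak duality holds near $\bar x$, and no other stationary point near $\bar x$ has the value $f(\bar x)$.*

**Proof.** (i) We have $\langle\lambda_k,G(x_k)\rangle\le f(x_k)-f(\bar x)\to0$. If $\|\lambda_k\|\to\infty$ along a subsequence, a cluster point of $\lambda_k/\|\lambda_k\|$ violates (6). A cluster point $\lambda$ of $\{\lambda_k\}$ satisfies $\nabla_xL(\bar x,\lambda)=0$ and $\langle\lambda,G(\bar x)\rangle\le0$, so it is a multiplier. The last assertion follows.

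(ii) The dual objective is constant on the convex set $\{\bar x\}\times\mathcal M(\bar x)$, which is therefore a single point. Thus RCQ holds. By (i) and strictness, $(\bar x,\bar\lambda)$ is the only point of $\mathcal W$ with $x$ near $\bar x$ and $L\ge f(\bar x)$. $\square$

The next lemma turns bounds on $\mathcal W$ into directions in $\mathcal X$. This pointwise use of a theorem of the alternative is the idea behind Martin's characterization [12].

**Lemma 2.3** *Let $\Sigma\subset\Lambda$ be nonempty, compact and convex, and let $a$ be an affine function of $\lambda$. For $x\in\mathcal X$ and $\kappa>0$,*

$$
\min_{\|v\|\le\kappa}\max_{\lambda\in\Sigma}\big[a(\lambda)+\langle\nabla_xL(x,\lambda),v\rangle\big]=\max_{\lambda\in\Sigma}\big[a(\lambda)-\kappa\|\nabla_xL(x,\lambda)\|\big]. \tag{7}
$$

*If $a(\lambda)<0$ for all $\lambda\in\Sigma$ with $(x,\lambda)\in\mathcal W$, this value is negative for large $\kappa$.*

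**Proof.** The bracket on the left is affine in each variable, so (7) follows from the minimax theorem. For the second claim, $\|\nabla_xL(x,\cdot)\|$ is bounded away from zero on the compact set $\{\lambda\in\Sigma\mid a(\lambda)\ge0\}$. $\square$

### 2.2 Penalty Functions

Let $\Lambda_\rho:=\{\lambda\in\Lambda\mid\|\lambda\|\le\rho\}$ and $\delta(x):=\operatorname{dist}(G(x),K)$. We use the penalty function

$$
\phi_\rho(x):=\max_{\lambda\in\Lambda_\rho}L(x,\lambda)=f(x)+\rho\,\delta(x)
$$

and, for $c>0$, the augmented Lagrangian

$$
L_c(x,\bar\lambda):=\max_{\lambda\in\Lambda}\Big[L(x,\lambda)-\frac1{2c}\|\lambda-\bar\lambda\|^2\Big]. \tag{8}
$$

The maximizer in (8) is the projection $\Pi_\Lambda(\bar\lambda-cG(x))$. It equals $\bar\lambda$ when $\bar\lambda\in\mathcal M(x)$.

Vector fields will be obtained from the usual *selection principle* behind pseudo-gradients [4]. Suppose each point $q$ of an open Euclidean set is assigned a nonempty convex set $C(q)\subset\mathcal X$, and $\{q\mid v\in C(q)\}$ is open for every $v$. Then a partition of unity gives a smooth map with $v(q)\in C(q)$.

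We need a continuous form of the classical exact penalty theorem.

**Lemma 2.4** *Suppose RCQ holds at $\bar x\in\Omega$. There are a neighborhood $V$ of $\bar x$, a number $\rho_0$ and a continuous map $\pi:V\times[0,1]\to\mathcal X$ such that*

$$
\pi(x,0)=x,\qquad\pi(x,1)\in\Omega,\qquad\phi_\rho(\pi(x,s))\le\phi_\rho(x)\quad(\rho\ge\rho_0),
$$

*and $\pi(x,s)=x$ for $x\in\Omega\cap V$.*

**Proof.** Off $\Omega$ the function $\delta$ is $C^1$. Its gradient is $-\nabla G(x)\mu$, where $\mu\in\Lambda$ is a unit vector with $\langle\mu,G(x)\rangle<0$. By (6), there are $c_0>0$ and an open ball $B$ around $\bar x$ with $\|\nabla\delta\|>c_0$ on $B\setminus\Omega$. Select a smooth field $v$ on $B\setminus\Omega$ with $\|v\|\le1$ and $\langle\nabla\delta,v\rangle<-c_0$.

The trajectory from $x$ has lifetime at most $\delta(x)/c_0$. For $x$ near $\bar x$ it stays in a compact subset of $B$, so it ends at a point of $\Omega$. Keep it constant from then on, and let points of $\Omega$ stay fixed. The resulting paths $\gamma(x,\cdot)$ satisfy

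$$
\|\gamma(x,t')-\gamma(x,t)\|\le\delta(\gamma(x,t))/c_0\qquad(t'\ge t).
$$

This estimate and continuous dependence before the arrival time show that $\gamma$ is continuous. Take $\pi(x,s):=\gamma(x,s\delta(x)/c_0)$ and $\rho_0:=\sup_B\|\nabla f\|/c_0$. $\square$

### 2.3 Local Deformations

**Definition 2.5** *Let $A\subset A'\subset\mathcal X\setminus\{\bar x\}$. We say that $A'$ deforms into $A$ near $\bar x$ if there are a neighborhood $V$ of $\bar x$ and a continuous map $H:(A'\cap V)\times[0,1]\to A'$ such that*

- *$H(x,0)=x$ and $H(x,1)\in A$;*
- *$H(x,s)\in A$ for all $s$ whenever $x\in A$;*
- *$H(x,s)\to\bar x$ as $x\to\bar x$, uniformly in $s$.*

This relation is transitive. It implies that $\bar x$ lies in the closure of $A'$ only if it lies in the closure of $A$. By homotopy invariance and excision, the pairs $(A\cup\{\bar x\},A)$ and $(A'\cup\{\bar x\},A')$ also have the same homology. For strict sublevel sets, these homology groups are Morse's critical groups.

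## 3 Wolfe Duality

### 3.1 The Local Case

For a stationary point $\bar x$ satisfying RCQ, define

$$
\ell(x):=\max_{\lambda\in\mathcal M(\bar x)}L(x,\lambda),\qquad R:=\{x\mid\ell(x)<f(\bar x)\},\qquad P:=\{x\in\Omega\mid f(x)<f(\bar x)\}.
$$

When the multiplier is unique, these are the sets of Section 1.

**Theorem 3.1** *Let $\bar x$ be a stationary point of (1) satisfying RCQ. Assume that*

*(a) weak duality holds near $\bar x$, and*

*(b) no other stationary point near $\bar x$ has the value $f(\bar x)$.*

*Then $R$ deforms into $P$ near $\bar x$. All the hypotheses hold if a KKT triple $(\bar x,\bar\lambda)$ is a strict local maximizer of (2).*

**Proof.** The last sentence is Lemma 2.2(ii). For the rest, normalize $\bar x=0$ and $f(\bar x)=0$. Fix $\rho\ge\rho_0$ larger than the norm of every multiplier, and put $\phi:=\phi_\rho$ and $E:=\{\phi<0\}$. Then $P\subset E\subset R$, and $E$ deforms into $P$ by Lemma 2.4.

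It remains to deform $R$ into $E$. We construct paths along which $e^tL(\cdot,\lambda)$ decreases for all $\lambda\in\Lambda_\rho$ at once, up to a small error. We then show that they stay near $0$ and enter $E$ in finite time.

*Step 1: a margin.* Choose a closed ball $B$ of radius $r\le1$ around $0$ on which (a) and (b) hold. By Lemma 2.2(i), we may also assume that $\|\lambda\|<\rho$ whenever $(x,\lambda)\in\mathcal W$, $x\in B$ and $L(x,\lambda)=0$. Define the continuous function

$$
\eta(x):=\min_{\lambda\in\Lambda_\rho}\big[\|\nabla_xL(x,\lambda)\|-L(x,\lambda)\big].
$$

We claim that

$$
\max\{\eta(x),\phi(x)\}>0\qquad\forall\,x\in B\setminus\{0\}. \tag{9}
$$

If both numbers were nonpositive, some $\lambda\in\Lambda_\rho$ would satisfy $\|\nabla_xL(x,\lambda)\|\le L(x,\lambda)\le\phi(x)\le0$. Then $(x,\lambda)\in\mathcal W$ and $L(x,\lambda)=\phi(x)=0$, so $\|\lambda\|<\rho$. Hence $\lambda$ maximizes the affine function $L(x,\cdot)$ over the whole cone $\Lambda$. This makes $x$ stationary with $f(x)=0$, contrary to (b).

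For $0<\varepsilon\le r/2$, let $\theta_\varepsilon>0$ be the minimum of $\max\{\eta,\phi\}$ over $\varepsilon/2\le\|x\|\le r$.

*Step 2: the paths.* Let $O:=R\cap\operatorname{int}B$, and write $a^+:=\max\{a,0\}$. For $(z,t,x)\in O\times\mathbb R\times O$, consider the vectors $v$ with

$$
\max_{\lambda\in\Lambda_\rho}\big[L(x,\lambda)+\langle\nabla_xL(x,\lambda),v\rangle\big]<-\tfrac12\eta(x)^++\min\big\{\phi(x)^+,\ \tfrac12|\ell(z)|e^{-2t}\big\} \tag{10}
$$

and

$$
\|v\|\le1\quad\text{if}\quad\eta(x)\ge\phi(x). \tag{11}
$$

Such vectors exist. If $\eta(x)>0$, use (7) with $\kappa=1$. If $\eta(x)\le0$, then $\phi(x)>0$ by (9). In that case (11) is void and the right side of (10) is positive, so Lemma 2.3 applies by (a).

Conditions (10) and (11) are convex in $v$ and, for fixed $v$, open in $(z,t,x)$. Take a smooth selection $v(z,t,x)$, and let $x_z(\cdot)$ be the maximal forward solution in $O$ of

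$$
\dot x=v(z,t,x),\qquad x(0)=z.
$$

Multiplying (10) by $e^t$ and integrating gives, for all $\lambda\in\Lambda_\rho$,

$$
e^tL(x_z(t),\lambda)\le L(z,\lambda)+\tfrac12|\ell(z)|-\tfrac12\int_0^te^s\eta(x_z(s))^+\,ds. \tag{12}
$$

Put $b(z):=|\phi(z)|+\frac12|\ell(z)|$, which tends to $0$ as $z\to0$. Maximizing (12) over $\mathcal M(0)$ and over $\Lambda_\rho$ yields

$$
\ell(x_z(t))\le\tfrac12e^{-t}\ell(z)<0,\qquad e^t\phi(x_z(t))\le b(z)-\tfrac12\int_0^te^s\eta(x_z(s))^+\,ds. \tag{13}
$$

By the first inequality, the solution continues as long as $\|x_z(t)\|\le3r/4$.

At any time when $\phi(x_z(t))\le0$, the right side of (10) is negative by (9). So $e^t\phi(x_z(t))$ is strictly decreasing near that time. Let $T(z)$ be the first time with $\phi(x_z(t))\le0$, and let $T(z)=\infty$ if there is none. After time $T(z)$ the path lies in $E$, and by (9) and (11) its speed is at most $1$.

*Step 3: confinement.* Suppose that

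$$
\|z\|<\varepsilon/2\qquad\text{and}\qquad b(z)<\varepsilon\theta_\varepsilon/4. \tag{14}
$$

Then $\phi(x_z(t))<\theta_\varepsilon$ by (13). Whenever $\|x_z(t)\|\ge\varepsilon/2$, we therefore have $\eta\ge\theta_\varepsilon>\phi$ at $x_z(t)$, and the speed is at most $1$. To reach norm $\varepsilon$, the path must spend time at least $\varepsilon/2$ in this region. By (13) and (14), $\phi$ is negative by then. Hence $\|x_z(t)\|<\varepsilon$ up to time $T(z)$.

From now on we restrict $z$ to a neighborhood of $0$ in which (14) holds with $\varepsilon=r/2$.

*Step 4: $T(z)$ is finite.* Suppose not. The path then exists for all $t\ge0$, and (13) gives

$$
\int_0^\infty e^s\eta(x_z(s))^+\,ds\le2b(z). \tag{15}
$$

The set $N:=\{\lambda\in\Lambda_\rho\mid L(z,\lambda)<\frac34\ell(z)\}$ is relatively open and contains $\mathcal M(0)$. By (12),

$$
-L(x_z(t),\lambda)\ge\tfrac14|\ell(z)|e^{-t}\qquad\forall\,\lambda\in N.
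$$

The function $\|\nabla_xL(0,\cdot)\|-L(0,\cdot)$ is nonnegative on $\Lambda_\rho$ and vanishes only on $\mathcal M(0)$. By compactness, there are $c_1>0$ and $\varepsilon'\in(0,r/2]$ with

$$
\|\nabla_xL(x,\lambda)\|-L(x,\lambda)\ge c_1\qquad\forall\,\|x\|\le\varepsilon'/2,\ \ \lambda\in\Lambda_\rho\setminus N.
$$

Thus $\eta(x_z(t))\ge\min\{c_1,\frac14|\ell(z)|e^{-t}\}$ when $\|x_z(t)\|\le\varepsilon'/2$. When $\|x_z(t)\|\ge\varepsilon'/2$ and $t$ is large, (13) gives $\phi(x_z(t))<\theta_{\varepsilon'}$, and so $\eta(x_z(t))\ge\theta_{\varepsilon'}$. In both cases $e^t\eta(x_z(t))\ge\frac14|\ell(z)|$ for all large $t$. This contradicts (15).

*Step 5: the deformation.* Along each path, $\phi$ is positive before $T(z)$ and negative after it. Continuous dependence of solutions on $z$ therefore shows that $T$ is continuous. Set

$$
H(z,s):=x_z\big(s\,(T(z)+\|z\|)\big).
$$

Under (14), Steps 2 and 3 show that $H(z,s)$ is defined and $\|H(z,s)\|\le\varepsilon+\|z\|$. For every $\varepsilon$, condition (14) holds for all small $z$. Hence $H(z,s)\to0$ uniformly as $z\to0$. The other requirements of Definition 2.5 follow from Step 2. $\square$

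If $\bar x$ is a local minimizer, it is not in the closure of $P$, and so not in the closure of $R$. A strict local minimizer satisfies (b). With Lemma 2.2, this gives the following result.

**Corollary 3.2** *Let $\bar x$ be a local minimizer of (1), let $\bar\lambda\in\mathcal M(\bar x)$, and let $(\bar x,\bar\lambda)$ be a local maximizer of (2). Suppose either that the dual maximizer is strict, or that the primal minimizer is strict and $\mathcal M(\bar x)=\{\bar\lambda\}$. Then $\bar x$ is an unconstrained local minimizer of $L(\cdot,\bar\lambda)$.*

For a nonsingular Hessian, Theorem 3.1 has a converse.

**Theorem 3.3** *Let the data be $C^2$, and let $(\bar x,\bar\lambda)$ be a KKT triple at which $Q:=\nabla_{xx}L(\bar x,\bar\lambda)$ is nonsingular. Then $(\bar x,\bar\lambda)$ is a strict local maximizer of (2) if and only if $\mathcal M(\bar x)=\{\bar\lambda\}$ and $R$ deforms into $P$ near $\bar x$.*

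**Proof.** Only the "if" part remains. Normalize as before, and let $H$ be the deformation. Let $\mathcal N$ be the span of the eigenvectors of $Q$ with negative eigenvalues, and let $J$ be the orthogonal projection onto $\mathcal N$. Choose a ball $B$ around $0$ such that $\nabla_{xx}L(x,\lambda)$ is positive definite on $\ker J$ for $x\in B$ and $\lambda$ near $\bar\lambda$. In particular, $R\cap B$ does not meet $\ker J$.

We claim that every small nonzero vector of $\mathcal N$ equals $Jz$ for some $z\in P\cap B$. We may assume $\mathcal N\ne\{0\}$. All small nonzero $\xi\in\mathcal N$ lie in $R$. On a small closed ball of $\mathcal N$, the maps

$$
F_s(\xi):=JH(\xi,s),\qquad F_s(0):=0,
$$

therefore form a continuous homotopy that starts at the identity and has no zeros on the boundary. So $F_1$ has Brouwer degree one at $0$, and its image contains a neighborhood of $0$. This proves the claim.

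Now take $(x,\lambda)\in\mathcal W$ near $(0,\bar\lambda)$. The function $L(\cdot,\lambda)$ is strictly convex on the slice $\{z\in B\mid Jz=Jx\}$, and $x$ is its minimizer there. If $Jx\neq0$, the slice contains some $z\in P$, and

$$
L(x,\lambda)\le L(z,\lambda)\le f(z)<0.
$$

If $Jx=0$, then $L(x,\lambda)\le L(0,\lambda)\le0$. Equality forces $x=0$ and $\lambda\in\mathcal M(0)$, that is, $\lambda=\bar\lambda$. $\square$

In examples without a matrix constraint, one may take $g\equiv1$.

**Example 3.4** (i) *Assumption (b) cannot be dropped.* Minimize $x_1x_2$ subject to $x_2=0$. The origin has the unique multiplier $0$, and weak duality holds because dual feasibility forces $x_2=0$. Here $P=\emptyset$, while $R=\{x_1x_2<0\}$.

(ii) *Nonsingularity cannot be dropped from Theorem 3.3.* Minimize $f(x)=(x_2-x_1^2)^2+x_1^6$ subject to $x=0$. The multiplier is unique, $P=R=\emptyset$, and the Hessian has rank one. The dual objective $f(x)-\langle\nabla f(x),x\rangle$ equals $x_1^4-5x_1^6$ on the curve $x_2=2x_1^2$. So the KKT triple is not a local maximizer of (2).

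### 3.2 The Global Case

In the global case we need only the endpoints of the paths. They can be found by a minimization.

**Lemma 3.5** *Let $U\subset\mathcal X$ be open, let $\Sigma\subset\Lambda$ be nonempty, compact and convex, and put $\psi:=\max_{\lambda\in\Sigma}L(\cdot,\lambda)$. Suppose that $L\le t$ on $\mathcal W\cap(U\times\Sigma)$ for some $t\in\mathbb R$. Let $z\in U$, and suppose that $\{x\in U\mid\psi(x)\le\beta\}$ is compact for some $\beta>\max\{t,\psi(z)\}$. Then for each $\sigma\in(0,1]$ there is $x_\sigma\in U$ with*

$$
L(x_\sigma,\lambda)\le\sigma L(z,\lambda)+(1-\sigma)t\qquad\forall\,\lambda\in\Sigma. \tag{16}
$$

**Proof.** Fix $t'\in(t,\beta)$, and on $U\times[\sigma,1]$ define

$$
\Theta(x,\tau):=\max_{\lambda\in\Sigma}\Big[\frac{L(x,\lambda)-t'}{\tau}-\big(L(z,\lambda)-t'\big)\Big].
$$

We have $\Theta(z,1)=0$, and $\Theta(x,\tau)\le0$ implies $\psi(x)\le\beta$. So $\Theta$ attains a nonpositive minimum at some $(x,\tau)$.

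By Lemma 2.3 there is $v$ with

$$
L(x,\lambda)-t'+\langle\nabla_xL(x,\lambda),v\rangle<0\qquad\forall\,\lambda\in\Sigma.
$$

The left side, divided by $\tau$, is the derivative of the bracket in the direction $(v,-\tau)$. Since $\Sigma$ is compact, $\Theta$ strictly decreases in this direction. Hence $\tau=\sigma$, and (16) holds with $t'$ in place of $t$. Let $t'\downarrow t$ and pass to a cluster point. $\square$

An *optimal multiplier* is an element of $\mathcal M(\bar x)$ for some global minimizer $\bar x$ of (1).

**Theorem 3.6** *Suppose that $\Omega\ne\emptyset$, that $\phi_\rho$ has bounded level sets for some $\rho$, and that $w<+\infty$. Then the following hold.*

*(i) We have $p\le w$. For every $z\in\mathcal X$ and $\sigma\in(0,1]$ there is $x_\sigma$ with*

$$
f(x_\sigma)\le\sigma f(z)+(1-\sigma)w,\qquad G(x_\sigma)-\sigma G(z)\in K. \tag{17}
$$

*(ii) Suppose $w=p$. If RCQ holds at all global minimizers, then for every $z$ there is an optimal multiplier $\lambda$ with $L(z,\lambda)\ge p$.*

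*(iii) Suppose $w=p$. If there is exactly one optimal multiplier $\bar\lambda$, in the sense that $\mathcal M(\bar x)=\{\bar\lambda\}$ at every global minimizer $\bar x$, then $L(\cdot,\bar\lambda)\ge p$ and $d=p$.*

*(iv) Suppose the augmented Lagrangian is exact for some $\bar\lambda\in\Lambda$ and $c>0$, that is, $L_c(\cdot,\bar\lambda)\ge p$. Then (5) holds. In particular, $w=p$ implies $d=p$.*

The uniqueness assumption in the abstract and in (4) is meant in the sense of (iii).

**Proof.** (i) Let $\rho_1$ be a value for which $\phi_{\rho_1}$ has bounded level sets. Lemma 3.5 applies with $U=\mathcal X$, with $\Sigma=\Lambda_\rho$ for any $\rho\ge\rho_1$, and with any real $t\ge w$. Since $\phi_{\rho_1}$ is bounded below, (16) shows that $w>-\infty$. Take $t=w$. The points produced lie in a single level set of $\phi_{\rho_1}$, independent of $\rho$ and $\sigma$. Letting $\rho\to\infty$ gives $x_\sigma$ with

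$$
L(x_\sigma,\lambda)\le\sigma L(z,\lambda)+(1-\sigma)w\qquad\forall\,\lambda\in\Lambda, \tag{18}
$$

which is equivalent to (17). Along some sequence $\sigma\downarrow0$, the points $x_\sigma$ converge to a point $\bar x\in\Omega$ with $f(\bar x)\le w$. Hence $p\le w$.

(ii) Normalize $w=p=0$, and keep $z$ and the sequence $x_\sigma\to\bar x$ from (i). Then $\bar x$ is a global minimizer. By Lemma 2.4, we can fix $\rho$ so that $\phi_\rho\ge0$ near $\bar x$. We argue as in the classical lower estimate for directional derivatives of value functions [1, Sec. 4.3].

Suppose that $L(z,\cdot)<0$ on $\mathcal M(\bar x)$. On the compact set $\{\lambda\in\Lambda_\rho\mid(\bar x,\lambda)\in\mathcal W\}$, the function $L(\bar x,\cdot)$ is nonpositive and vanishes only at multipliers. Hence $L(z,\cdot)+\kappa L(\bar x,\cdot)$ is negative on this set for some $\kappa>0$. By Lemma 2.3 there are $v$ and $c_2>0$ with

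$$
L(z,\lambda)+\kappa L(\bar x,\lambda)+\langle\nabla_xL(\bar x,\lambda),v\rangle\le-c_2\qquad\forall\,\lambda\in\Lambda_\rho.
$$

Using (18), we obtain, uniformly in $\lambda\in\Lambda_\rho$,

$$
\begin{aligned}
L(x_\sigma+\sigma v,\lambda)&=(1-\kappa\sigma)L(x_\sigma,\lambda)+\kappa\sigma L(\bar x,\lambda)+\sigma\langle\nabla_xL(\bar x,\lambda),v\rangle+o(\sigma)\\
&\le-c_2\sigma+o(\sigma).
\end{aligned}
$$

This contradicts $\phi_\rho\ge0$ near $\bar x$.

(iii) A unique multiplier implies RCQ, so (ii) gives $L(\cdot,\bar\lambda)\ge p$. The inequality $d\le p$ always holds.

(iv) Put $r:=\|G(z)\|$ and $\Delta:=w-p$. From (8) and (18),

$$
p\le L_c(x_\sigma,\bar\lambda)\le\sigma L(z,\bar\lambda)+\frac c2\sigma^2r^2+(1-\sigma)w. \tag{19}
$$

Therefore

$$
L(z,\bar\lambda)\ge w-\frac{\Delta}{\sigma}-\frac c2\sigma r^2\qquad\forall\,\sigma\in(0,1].
$$

If $\Delta=0$, let $\sigma\downarrow0$. If $0<2\Delta\le cr^2$, take $\sigma=\sqrt{2\Delta/(cr^2)}$, which gives the bound $w-\sqrt{2c\Delta}\,r$. If $2\Delta>cr^2$, take $\sigma=1$ and use $cr^2\le\sqrt{2c\Delta}\,r$. Each case yields (5). $\square$

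For a pure matrix inequality, almost every right-hand side needs no assumption on the multipliers.

**Corollary 3.7** *Suppose there are no equality constraints and $\phi_\rho$ has bounded level sets for some $\rho$. For almost every $Y\in\mathcal S^n$, the problem $\min\{f(x)\mid g(x)\succeq Y\}$ has the property that $w=p<\infty$ implies $d=p$.*

**Proof.** Shifting $g$ preserves the boundedness of level sets. The optimal value $\vartheta(Y)>-\infty$ is nondecreasing in the Loewner order. The boundary of $\{\vartheta<\infty\}$ meets each line parallel to the identity at most once, so it has measure zero.

A finite function that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere [2]. In a basis of positive semidefinite matrices, this applies to $\vartheta$ on the interior of $\{\vartheta<\infty\}$.

Take a point of differentiability with $w=p$, and translate it to $Y=0$. Monotonicity gives $\bar S:=\nabla\vartheta(0)\succeq0$. By (17),

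$$
\vartheta(\sigma g(z))-\vartheta(0)\le\sigma(f(z)-p).
$$

Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives $L(z,\bar S)\ge p$ for every $z$. $\square$

**Example 3.8** (i) *RCQ cannot replace uniqueness in Theorem 3.6(iii) or Corollary 3.2.* With $t\in\mathbb R$ and $z\in\mathbb R^2$, consider

$$
\min\ t+\|z\|^4\quad\text{s.t.}\quad(t+3\|z\|^2)I-4zz^T\in\mathcal S^2_+ .
$$

The constraint says that $t\ge\|z\|^2$. The origin is the unique solution, its multipliers are the matrices $S\succeq0$ of trace one, and $\phi_2\ge|t|+\|z\|^4$. Dual feasibility forces $\operatorname{Tr}S=1$, and then

$$
L=\|z\|^4+4z^TSz-3\|z\|^2.
$$

The equation $\langle\nabla_zL,z\rangle=0$ gives $L=-\|z\|^4$ on $\mathcal W$, so $w=p=0$. However, every such $S$ has an eigenvalue at most $1/2$. Thus no multiplier gives a local saddle point, and $d=-1/4$.

(ii) *Bounded level sets are needed.* Minimize $x_1^2+x_2^2-x_2^3$ subject to $x_2=0$, on the plane with the ray $\{0\}\times[\frac12,\infty)$ removed. This domain is diffeomorphic to $\mathbb R^2$, and diffeomorphisms preserve $p$, $d$ and $w$. The solution and its multiplier are unique. On $\mathcal W$ we have $x_1=0$ and $L=-x_2^2+2x_2^3\le0$. So $w=p=0$, while $d=-\infty$.

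(iii) *The constant in (5) is optimal.* Fix $a,c>0$. Let $f(x)=-cx^2/2$ for $|x|\le a$ and $f(x)=ca^2/2-ca|x|$ otherwise, and impose $x=0$. Then $p=0$, $w=ca^2/2$ and $L_c(\cdot,0)\ge0$. For $|x|\ge a$ we have $L(x,0)=w-\sqrt{2cw}\,|x|$. Letting $|x|\to\infty$ rules out any smaller constant.

The converse of (4) is false, since $d=p<w$ in Example 3.4(ii).

## 4 Comparison with Second-Order Duality

Corollary 3.2 is a first-order counterpart of the positive definiteness theorem of [7]. It uses optimality where [7] uses second-order conditions, and the Hessian may be singular or may not exist. It does involve a unique multiplier, which the next result avoids. The hypothesis on $L_c$ holds for large $c$ under the second-order sufficient condition at the given triple; see [13, 16].

**Proposition 4.1** *Let the KKT triple $(\bar x,\bar\lambda)$ be a local maximizer of (2). If $\bar x$ is a strict local minimizer of $L_c(\cdot,\bar\lambda)$ for some $c>0$, then it is a local minimizer of $L(\cdot,\bar\lambda)$.*

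**Proof.** Normalize $f(\bar x)=0$. Let $\Sigma$ be the intersection of $\Lambda$ with a small closed ball around $\bar\lambda$. Choose an open ball $U$ around $\bar x$ so small that

- $L\le0$ on $\mathcal W\cap(U\times\Sigma)$;
- the maximizer in (8) lies in $\Sigma$ for all $x\in\operatorname{cl}U$;
- $L_c(\cdot,\bar\lambda)>0$ on $\operatorname{cl}U\setminus\{\bar x\}$.

The function $\psi$ of Lemma 3.5 dominates $L_c(\cdot,\bar\lambda)$ on $\operatorname{cl}U$. It is therefore positive on the boundary of $U$, while $\psi(\bar x)=0$. So the lemma applies with $t=0$ to every $z$ near $\bar x$. As in (19),

$$
0\le\sigma L(z,\bar\lambda)+\tfrac c2\sigma^2\|G(z)\|^2.
$$

Divide by $\sigma$ and let $\sigma\downarrow0$. $\square$

Next suppose the data are $C^2$ and $Q=\nabla_{xx}L(\bar x,\bar\lambda)$ is nonsingular. Near the triple, $\mathcal W$ is the graph of a $C^1$ map $x(\lambda)$, and (2) becomes the maximization of $q(\lambda):=L(x(\lambda),\lambda)$ over $\Lambda$. The function $q$ is $C^2$, with

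$$
\nabla q(\lambda)=-G(x(\lambda)),\qquad\nabla^2q(\bar\lambda)=-\nabla G(\bar x)^*Q^{-1}\nabla G(\bar x).
$$

The dual SSOSC of [15, Def. 2.4] says that $Q$ is nonsingular and that this reduced problem satisfies the strong second-order sufficient condition. It therefore implies strict local dual optimality [1, Thm. 5.89], and Theorem 3.1 applies. This extends [15, Thm. 3.10] from convex quadratic SDP to local minimizers of NSDP.

**Corollary 4.2** *Let the data be $C^2$ with locally Lipschitz second derivatives, and let $(\bar x,\bar\lambda)$ be a KKT triple with $\bar x$ a local minimizer of (1). The dual SSOSC holds if and only if $Q$ is positive definite and the primal constraint nondegeneracy holds at $\bar x$.*

**Proof.** The "if" part is [15, Thm. 3.4]. Conversely, the dual SSOSC implies nondegeneracy by [15, Prop. 3.3]. By Corollary 3.2, the nonsingular operator $Q$ is positive semidefinite. $\square$

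For a quadratic SDP with linear constraints, $Q$ is the Hessian of the objective. If it has a negative eigenvalue, Corollary 3.2 shows that no strict local minimizer with a unique multiplier is even a local maximizer of the dual. The failure of the dual SSOSC in [15, Example 3.12] is an instance of this.

Finally, Han and Mangasarian [9] proved that a nonsingular quadratic form is positive definite if it is strictly copositive on a closed convex cone and its inverse is strictly copositive on the dual cone. This fact is used in the characterization of the Aubin property for NSDP in [5]. It extends to every degree of homogeneity.

**Corollary 4.3** *Let $f:\mathcal S^n\to\mathbb R$ be $C^1$ and positively homogeneous of degree $k>1$. Suppose $f(X)>0$ whenever $X\neq0$ and either $X\succeq0$ or $\nabla f(X)\succeq0$. Then $f(X)>0$ for all $X\ne0$.*

**Proof.** The origin minimizes $f$ on $\mathcal S^n_+$ with multiplier $0$. On $\mathcal W$ we have $S=\nabla f(X)\succeq0$, and Euler's identity gives $L=(1-k)f(X)$. So $(0,0)$ is a strict dual maximizer. Corollary 3.2 and homogeneity give $f\ge0$. Any zero $X$ of $f$ then has $\nabla f(X)=0$, which forces $X=0$. $\square$

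## 5 Conclusion

At a KKT triple that is a strict local maximizer of the Wolfe dual, the NSDP has the same local topological type as the unconstrained minimization of its Lagrangian. With a unique multiplier and a nonsingular Hessian, this property is equivalent to strict local dual optimality.

When a penalty function has bounded level sets, Wolfe's weak duality forces a zero Lagrangian gap in three situations: all global minimizers share one unique multiplier, an augmented Lagrangian is exact, or the problem is a pure matrix inequality with right-hand side outside a null set.

Both results come from integrating the directions that dual optimality supplies at each point, in the spirit of flow-invariance arguments [6, 14]. Convexity would let us interpolate between a given point and a solution along a segment. Inequality (17) shows that a bound on the Wolfe dual gives the same interpolation of values without convexity.

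## References

[1] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] Y. Chabrillac and J.-P. Crouzeix, *Continuity and differentiability properties of monotone real functions of several real variables*, Math. Programming Study 30 (1987), pp. 1–16.

[3] V. Chandrasekaran, T. Duff, J.I. Rodriguez and K. Shu, *Lagrangian dual sections: a topological perspective on hidden convexity*, arXiv:2510.06112, 2025.

[4] K.-C. Chang, *Infinite Dimensional Morse Theory and Multiple Solution Problems*, Birkhäuser, Boston, 1993.

[5] L. Chen, R. Chen, D. Sun and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv:2408.08232, 2024.

[6] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[7] O. Fujiwara, S.-P. Han and O.L. Mangasarian, *Local duality of nonlinear programs*, SIAM J. Control Optim. 22 (1984), pp. 162–169.

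[8] D.Y. Gao and C. Wu, *Triality theory for general unconstrained global optimization problems*, arXiv:1104.2970, 2011.

[9] S.-P. Han and O.L. Mangasarian, *Conjugate cone characterization of positive definite and semidefinite matrices*, Linear Algebra Appl. 56 (1984), pp. 89–103.

[10] M.A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl. 80 (1981), pp. 545–550.

[11] Y. Li, G.-H. Lin, J. Zhang and X. Zhu, *A novel approach for bilevel programs based on Wolfe duality*, arXiv:2302.06838, 2023.

[12] D.H. Martin, *The essence of invexity*, J. Optim. Theory Appl. 47 (1985), pp. 65–76.

[13] A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc. 374 (2021), pp. 1711–1763.

[14] M. Nagumo, *Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen*, Proc. Phys.-Math. Soc. Japan 24 (1942), pp. 551–559.

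[15] H. Qi, *Local duality of nonlinear semidefinite programming*, Math. Oper. Res. 34 (2009), pp. 124–141. Statement numbers refer to the version of January 6, 2008.

[16] A. Shapiro and J. Sun, *Some properties of the augmented Lagrangian in cone constrained optimization*, Math. Oper. Res. 29 (2004), pp. 479–491.

[17] P. Wolfe, *A duality theorem for non-linear programming*, Quart. Appl. Math. 19 (1961), pp. 239–244.

[18] D. Zhang, *Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph p-Laplacians, zonotope, eigenproblems and Cheeger constants*, arXiv:2606.27004, 2026.
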